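# THE LIPSCHITZ MATRIX AND THE RANDOMIZED COMPLEXITY OF APPROXIMATION AND INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz matrix bounds the variation of a function direction by direction. Hokanson and Constantine showed that the deterministic cost of uniformly approximating such a function is a covering number, and used the same number to bound the cost of integration. We show that for randomized algorithms the covering number gives way to a count of integer points in an ellipsoid. This count can be exponentially smaller, and it depends on a convex domain only through its covariance. It defines a sequence $a_n$ such that, for every convex domain, every Lipschitz matrix, and every $n$, the error with $n$ samples is at least $ca_n$ for mean square approximation and $ca_n/\sqrt n$ for integration. When the singular values decay at least at an algebraic rate, however slow, both bounds are attained up to a factor independent of the dimension, the domain, and $n$. For arbitrary singular values they are attained up to the fourth root of the logarithm of the rank.

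**Key words.** Lipschitz matrix, information based complexity, randomized algorithm, log-concave measure, Kolmogorov width

**AMS subject classifications.** 41A63, 52A23, 65C05, 68Q25

## 1. Introduction

When a model has many parameters, the number of evaluations needed to approximate or integrate it can grow exponentially with their number. One hope is that the model responds strongly to only some combinations of the parameters. Hokanson and Constantine [10] express this through a *Lipschitz matrix* $\mathbf L\in\mathbb R^{m\times m}$ and the class

$$\mathcal L(\mathcal D,\mathbf L)=\{f:\mathcal D\to\mathbb R:\ |f(x)-f(x')|\le|\mathbf L(x-x')|\ \ \forall x,x'\in\mathcal D\}.$$

Their complexity theorem [10, Thm. 6.2] identifies the number of samples needed for uniform error $\epsilon$ as the covering number $N_\epsilon(\mathbf L\mathcal D)$. The same samples give the mean of $f$ to within $\epsilon$ [10, Thm. 6.4]. Here we ask how far this cost falls when samples may be random and errors are measured in mean square.

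Let $\mathcal D\subset\mathbb R^m$ be a convex body carrying its uniform probability measure, with covariance $\Sigma$. Consider randomized algorithms that use at most $n$ adaptively chosen values of $f$. Let $e_n^{\rm app}$ be their smallest worst-case root mean square error over $\mathcal L(\mathcal D,\mathbf L)$ for recovering $f$ in $L^2$. Let $e_n^{\rm int}$ be the same quantity for computing the mean of $f$. Write $\sigma_1\ge\dots\ge\sigma_r>0$ for the nonzero singular values of $\mathbf L\Sigma^{1/2}\neq0$, and set

$$\Lambda(\epsilon)=\#\Big\{z\in\mathbb Z^r:\sum_i\frac{z_i^2}{\sigma_i^2}\le\frac1{\epsilon^2}\Big\},\qquad a_n=\max\{\epsilon:\Lambda(\epsilon)>n\}.\tag{1.1}$$

Our main result, Theorem 7.1, states that with universal constants

$$c\,a_n\le e_n^{\rm app}\le C\gamma\,a_n,\qquad c\,\frac{a_n}{\sqrt n}\le e_n^{\rm int}\le C\gamma\,\frac{a_n}{\sqrt n}.\tag{1.2}$$

If $\sigma_j\le\kappa(i/j)^\alpha\sigma_i$ for all $i\le j$, where $\alpha>0$, then $\gamma$ depends only on $\kappa$ and $\alpha$. Without any assumption we may take $\gamma=(\log2r)^{1/4}$.

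As an example, let $\mathcal D=[-1,1]^m$ and let $\mathbf L$ have singular values $i^{-\alpha}$, $0<\alpha<1/2$, with arbitrary singular vectors. Comparing volumes shows that $2^m$ balls cover $\mathbf L\mathcal D$ only if their radius is at least $cm^{1/2-\alpha}$. The covering number is therefore exponential in $m$ at any fixed accuracy. In contrast, (1.2) and Lemma 5.2 give

$$e_n^{\rm app}\asymp(\log n)^{-1/2-\alpha},\qquad e_n^{\rm int}\asymp n^{-1/2}(\log n)^{-1/2-\alpha}\qquad(2\le n\le2^m),$$

with constants depending only on $\alpha$.

In fixed dimension the integration rate $n^{-1/2-1/m}$ goes back to Bakhvalov [1]. Dereich, Müller-Gronbach, and Ritter [6, sec. 2.3] bound the integration error for general measures through quantization, but their upper and lower bounds differ asymptotically by a factor of the order of the dimension. For a box and a diagonal matrix, the upper bounds in (1.2) follow from a cosine expansion and optimal sampling [7, 12], and counts like (1.1) are studied in [13]. For isotropic log-concave measures, Bizeul and Klartag [3] prove entropy lower bounds for Lipschitz functions. They obtain matching learning rates in a range of sample sizes, provided that polynomials approximate at the Gaussian rate. To our knowledge, (1.2) is new for general $\mathbf L$ even on the cube, where no explicit basis is available.

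We collect known tools in section 2. In section 3 we cut the domain into pieces while controlling the spectrum of their covariance, and in section 4 we build an approximation space on each piece from a heat kernel bound. Section 5 estimates $\Lambda(\epsilon)$, section 6 constructs hard integrands, and section 7 combines these results.

## 2. Log-Concave Measures

Throughout, $c,C>0$ are universal constants, and $a\lesssim b$ means $a\le Cb$. For a positive semidefinite matrix $A$, we write $\|A\|$ for its spectral norm and $A_E$ for its compression to a subspace $E$. Its eigenvalues $\lambda_i(A)$ are listed in decreasing order and padded with zeros, and likewise $\sigma_i=0$ for $i>r$. We write $h$ for differential entropy, $\rm KL$ for relative entropy, $W_2$ for Wasserstein distance, and $\mathcal N$ for a standard Gaussian measure.

**2.1. Removing the Matrix.** Let $X$ be uniform on $\mathcal D$, and let $\mu$ be the law of $\mathbf L(X-\mathbb EX)$ in its principal axes. By Prékopa's theorem $\mu$ has a log-concave density on $\mathbb R^r$, and its covariance is $\operatorname{diag}(\sigma_i^2)$. Members of $\mathcal L(\mathcal D,\mathbf L)$ correspond to 1-Lipschitz functions on the support of $\mu$, and these extend to $\mathbb R^r$. We therefore work with $\mu$ and with 1-Lipschitz functions on $\mathbb R^r$.

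**2.2. Two Geometric Inequalities.** Let $\nu$ have a log-concave density $p$ on $\mathbb R^j$ and covariance $A$. The recently proved Kannan–Lovász–Simonovits inequality [4, Thm. 1.1] states that

$$\operatorname{Var}_\nu f\lesssim\|A\|\int|\nabla f|^2\,d\nu.\tag{2.1}$$

Applying it to $f$ and $f^2$ gives $\|f\|_{L^4(\nu)}^2\lesssim\|A\|$ for centered 1-Lipschitz $f$.

The slicing theorem of Klartag and Lehec [11] is the first of the following bounds. The second follows from it because Gaussians maximize entropy:

$$\sup p\le C^j(\det A)^{-1/2},\qquad\big|h(p)-\tfrac12\log\det A\big|\le Cj.\tag{2.2}$$

If $A=I$, then $p(x_0)\ge C^{-j}$ for some $x_0$. Integrating $\sqrt{p(x)p(x_0)}\le p((x+x_0)/2)$ then gives

$$\int\sqrt p\le C^j.\tag{2.3}$$

**2.3. Widths.** Let $d_N(\nu)$ be the infimum, over subspaces of $L^2(\nu)$ of dimension at most $N$, of the largest distance from a 1-Lipschitz function to the subspace.

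For any $N$-dimensional subspace, Dolbeault and Cohen [7, Thm. 1] give a randomized algorithm with $CN$ samples whose root mean square error is at most a constant times the distance from $f$ to that subspace. Any approximation can also serve as a control variate for Monte Carlo integration. Hence

$$e^{\rm app}_{CN}\lesssim d_N(\mu),\qquad e^{\rm int}_{2n}\le e^{\rm app}_n/\sqrt n.\tag{2.4}$$

Using only a sample mean, (2.1) gives

$$e_n^{\rm app}\lesssim\sigma_1,\qquad e_n^{\rm int}\lesssim\sigma_1/\sqrt n.\tag{2.5}$$

We need two further facts. If $\nu=\mathbb E\nu'$ for a random measure $\nu'$ with at most $M$ values, and $\tilde\nu$ is any other measure, then

$$d_{MN}(\nu)^2\le\mathbb E\,d_N(\nu')^2,\qquad d_N(\nu)\le d_N(\tilde\nu)+W_2(\nu,\tilde\nu).\tag{2.6}$$

For the first, write $\nu=\sum p_i\nu_i$ and combine approximants $g_i$ into $\sum p_i(d\nu_i/d\nu)g_i$. For the second, take an optimal coupling $(X,\tilde X)$ and replace an approximant $g$ by $\mathbb E[g(\tilde X)\mid X]$. Jensen's inequality finishes both arguments.

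## 3. Splitting the Domain

Cutting a convex body across a long direction can enlarge its variance in other directions. In this section we show that the effect is small on average. We measure a covariance by

$$s_u(A)=\frac1u\sum_{i\le u}\lambda_i(A),\qquad\tau_k(A)=\sum_{j\ge0}s_{2^jk}(A)\le2\sum_i\frac{\lambda_i(A)}{\max(i,k)}.\tag{3.1}$$

Both quantities are monotone and subadditive in $A$.

**3.1. Binary Splits.** A *split* is a function $\pi$ with values in $[0,1]$ such that $\pi$ and $1-\pi$ are log-concave. It replaces $\nu$ by the normalization of $\pi\nu$ or of $(1-\pi)\nu$, chosen with probability equal to its mass. We use indicators of half-spaces and logistic functions. A *procedure* is a sequence of adaptively chosen splits. Its outcome is a random log-concave measure $\nu'$, with covariance $A'$, such that $\mathbb E\nu'=\nu$. This is a discrete relative of Eldan's stochastic localization [8].

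**Lemma 3.1.** *Let $\nu$ be log-concave with covariance $A$, and let $u\ge1$ be an integer.*

*(a) For every subspace $E_0$ and every procedure with at most $j$ splits,*

$$\mathbb Es_u(A')\lesssim u^{-1}\,\mathbb E\operatorname{Tr}A'_{E_0}+(1+j/u)\|A_{E_0^\perp}\|.$$

*In particular, $\mathbb Es_u(A')\lesssim s_u(A)$ if $j\le u$.*

*(b) There is a procedure with a random number $J$ of logistic splits such that $\mathbb EJ\lesssim u$ and $\|A'\|\lesssim s_u(A)$ almost surely. Each split adds a positive semidefinite matrix of trace at most $1/s_u(A)$ to the Hessian of the negative log-density.*

*(c) There is a procedure with at most $u$ splits such that $\mathbb E\|A'\|\lesssim s_u(A)$.*

*Proof.* Part (a) is trivial if $E_0^\perp=\{0\}$, so scale to make $\|A_{E_0^\perp}\|=1$. Along with the current measure, whose covariance we again call $A$, we carry a subspace $E$, initially $E_0$, and the potential

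$$\Psi=\operatorname{Tr}A_E+\|(A_{E^\perp}-I)_+\|_F^2.$$

After each split, move into $E$ every eigenvector of $A_{E^\perp}$ with eigenvalue $\lambda>3$. Each move changes $\Psi$ by $\lambda-(\lambda-1)^2<0$, and afterwards $\|A_{E^\perp}\|\le3$.

Consider one split, and let $y$ be the centered projection of the random point onto $E^\perp$. The new covariance of $y$ is at most $A_{E^\perp}+Z$, where $Z=\mathbb E[yy^\top\mid\text{outcome}]-\mathbb Eyy^\top$. Since $Z$ has two values and mean zero, it is a random multiple of a fixed symmetric matrix $M$ with $\|M\|_F=1$. By (2.1),

$$\mathbb E\|Z\|_F^2\le\operatorname{Var}(y^\top My)\le C\,\mathbb E|My|^2\le C_1.$$

By monotonicity of eigenvalues, the second term of $\Psi$ becomes at most $\|(A_{E^\perp}-I)_++Z\|_F^2$. Its mean therefore grows by at most $C_1$. By the law of total variance, the trace on any subspace fixed before the split does not grow in the mean. Thus $\Psi-\operatorname{Tr}A_{E_0}$, which starts at zero, has mean at most $C_1j$ at the end.

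Since $A\preceq2(A_E\oplus A_{E^\perp})$, we have $us_u(A)\le2\Psi+6u$, which proves (a). For its last claim, take $E_0$ to be the span of the leading $u$ eigenvectors.

For (b) and (c), use this $E_0$ and scale instead so that $s_u(A)=1$. Then $\|A_{E_0^\perp}\|\le1$ and initially $\Psi=u$. Let $\lambda=\|A_E\|$, and let $\xi$ be the standardized coordinate along a leading eigenvector of $A_E$. The split $\pi=1/(1+e^{-\xi})$ lowers the mean of $\operatorname{Tr}A_E$ by at least

$$\lambda\,\frac{(\mathbb E\xi\pi)^2}{\mathbb E\pi\,(1-\mathbb E\pi)}\ge\lambda\big(\mathbb E\,\xi\tanh(\xi/2)\big)^2\ge c_1\lambda,$$

because $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\lesssim1$. Perform this split as long as $\lambda>K:=\max(1,2C_1/c_1)$. Each step lowers the mean of $\Psi\ge0$ by at least $c_1\lambda/2$. Writing $\lambda^{(i)}$ for the value of $\lambda$ after $i$ steps, we get

$$\mathbb E\sum_{0\le i<J}\lambda^{(i)}\le2u/c_1.$$

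Hence $\mathbb EJ\lesssim u$. At the end $\|A'\|\le K+3$, and each added Hessian has trace $\pi(1-\pi)/\lambda\le1$. This proves (b). For (c), choose $i<u$ with $\mathbb E\lambda^{(i)}1_{\{i<J\}}\le2/c_1$ and stop after $\min(i,J)$ steps. $\square$

**3.2. Grids.** If $\xi$ is a log-concave real random variable and $M\ge1$ is an integer, the line can be cut into $M$ intervals so that

$$\mathbb E\operatorname{Var}(\xi\mid\text{interval})\lesssim M^{-2}\operatorname{Var}\xi.\tag{3.2}$$

To see this standard fact, standardize $\xi$ and cut the range of $\xi/(1+|\xi|)$ into equal parts. Then $\xi$ is within $2(1+|\xi|)^2/M$ of the point of its interval nearest zero.

A fine grid uses too many splits for Lemma 3.1(a) to help. The next bound does not depend on how fine the grid is.

**Lemma 3.2.** *Let $(x,y)$ be log-concave with identity covariance, where $x\in\mathbb R^k$. Partition $\mathbb R^k$ into finitely many boxes, and let $Q$ be the box containing $x$. Set $Y_Q=\operatorname{Cov}(y\mid Q)$ and $D_Q=\prod_{i\le k}\max(1,\lambda_i(Y_Q))$. Then $\mathbb ED_Q\le C_2^k$ for a universal $C_2\geq1$.*

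*Proof.* Fix a box $Q$ of positive probability. Let $y'$ be the projection of $y$ onto those of the leading $k$ eigenvectors of $Y_Q$ whose eigenvalues exceed one. Then $\det\operatorname{Cov}(y'\mid Q)=D_Q$. Let $p$ and $q$ be the unconditional densities of $x$ and $(x,y')$, and put $\beta_Q=\mathbb E[-\log p(x)\mid Q]$.

Let $Z$ have the law of $(x,y')$ given $Q$. Subadditivity of entropy gives

$$-\mathbb E\log q(Z)=\beta_Q+h(Z)-h(x\mid Q)\le\beta_Q+\tfrac12\log D_Q+Ck.$$

Take an independent $Z'\sim q$. The vector $Z''=(Z+4Z')/5$ is log-concave, has dimension at most $2k$, and has covariance at least $(I+\operatorname{Cov}Z)/25$. Also $\det(I+\operatorname{Cov}Z)\ge D_Q$. By (2.2), Gibbs' inequality, and convexity of $-\log q$,

$$\tfrac12\log D_Q-Ck\le h(Z'')\le-\mathbb E\log q(Z'')\le\tfrac15\big(\beta_Q+\tfrac12\log D_Q\big)+Ck.$$

Thus $\log D_Q\le\beta_Q/2+Ck$. Jensen's inequality gives $\mathbb Ee^{\beta_Q/2}\le\int\sqrt p$, and (2.3) completes the proof. $\square$

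## 4. Constructing an Approximation Space

On each piece we will approximate by the low eigenfunctions of a Schrödinger operator. To count these, we bound the time that a diffusion needs to forget its starting point.

In subsections 4.1 and 4.2, $\nu=e^{-V}dx$ has covariance $A$ and is *regular*. This means that $V$ is smooth and strongly convex, with bounded derivatives of every order at least two. Let $X_t^x$ solve $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ with $X_0=x$. Write $P_t$ for its semigroup, $\Delta_\nu=\Delta-\nabla V\cdot\nabla$ for its generator, and $p_t$ for its kernel with respect to $\nu$.

**4.1. Contraction.** For a vector or matrix field $S$, define

$$\mathcal E(S)=\int\Big(\sum_i\|\partial_iS\|_F^2+\operatorname{Tr}(S^\top\nabla^2V\,S)\Big)d\nu.$$

The following inequality says that a bounded matrix field of high rank must have high energy.

**Lemma 4.1.** *If $S$ is smooth with bounded derivatives and $\|S(x)\|\le1$ everywhere, then for every integer $u\ge1$,*

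$$\int\|S\|_F^2\,d\nu\le C_3\big(s_u(A)\,\mathcal E(S)+u\big).$$

*Proof.* For a vector field $v$, put $\delta v=v\cdot\nabla V-\operatorname{div}v$. Integration by parts gives Bochner's identity,

$$\int(\delta v)^2d\nu=\int\big(\operatorname{Tr}((\nabla v)^2)+v^\top\nabla^2V\,v\big)d\nu\le\mathcal E(v).$$

It also gives $\int v\,d\nu=\int(x-\bar x)\,\delta v\,d\nu$, where $\bar x$ is the mean of $\nu$. Hence $|\int v\,d\nu|^2\le\|A\|\mathcal E(v)$. Together with (2.1), this yields $\int|v|^2d\nu\lesssim\|A\|\mathcal E(v)$.

Apply this bound to the columns of $S$ under the outcome $\nu'$ of Lemma 3.1(b), which is again regular. Since $\|S\|\le1$, the added Hessians contribute at most $J/s_u(A)$ to the energy. Averaging over $\nu'$ gives the claim. $\square$

**Lemma 4.2.** *If $t\ge2C_3\tau_k(A)$, then $\int\mathbb E\|\nabla_xX_t^x\|_F^2\,d\nu(x)\lesssim k$.*

*Proof.* The Jacobian $J_t=\nabla_xX_t^x$ solves $\dot J_t=-\nabla^2V(X_t)J_t$, so $\|J_t\|\le1$. By the Markov property, $S_t(x)=\mathbb EJ_t^\top J_t$ solves

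$$\partial_tS=\Delta_\nu S-\nabla^2V\,S-S\,\nabla^2V,\qquad S_0=I.$$

The operator on the right is symmetric for the Frobenius inner product integrated against $\nu$. Hence the function $\phi(t)=\int\|S_t\|_F^2\,d\nu$ satisfies

$$\phi(t)=\int\operatorname{Tr}S_{2t}\,d\nu,\qquad\phi'(t)\le-2\mathcal E(S_t).$$

By Lemma 4.1, $\phi'\le-\phi/(C_3s_u(A))$ whenever $\phi\ge2C_3u$. So $\phi$ spends time at most $C_3s_u(A)$ in the interval $[2C_3u,4C_3u]$. Summing over $u=2^jk$ shows that $\phi\le2C_3k$ from time $C_3\tau_k(A)$ onward. $\square$

**4.2. Heat Kernel Bound.** We use two standard consequences of the convexity of $V$. The first is Wang's Harnack inequality [2, Thm. 5.6.1]. The second follows from the local logarithmic Sobolev inequality [2, Thm. 5.5.2] and the Otto–Villani theorem [2, sec. 9.6]. For $g\ge0$ and any probability measure $\eta$, they read

$$(P_sg(y))^2\le P_s(g^2)(z)\,e^{|y-z|^2/2s},\qquad W_2(\eta,P_t(x,\cdot))^2\le4t\,{\rm KL}(\eta\,\|\,P_t(x,\cdot)).\tag{4.1}$$

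**Lemma 4.3.** *Let $w(x)=W_2(P_t(x,\cdot),\nu)$. Then $p_{6t}(x,x)\le e^{w(x)^2/2t}$.*

*Proof.* Let $g$ be bounded above and away from zero, with $\int g^2d\nu=1$. Take logarithms in the Harnack inequality with $s=2t$, and integrate against an optimal coupling of $\eta$ and $\nu$. Since $\int\log P_{2t}(g^2)\,d\nu\le0$, we obtain

$$\int\log P_{2t}g\,d\eta\le\frac{W_2(\eta,\nu)^2}{8t}\le{\rm KL}(\eta\,\|\,P_t(x,\cdot))+\frac{w(x)^2}{4t}.$$

The last step uses the triangle inequality and (4.1). The Gibbs variational principle now gives $P_{3t}g(x)\le e^{w(x)^2/4t}$. The supremum of the left side over $g$ is $\|p_{3t}(x,\cdot)\|_{L^2(\nu)}=p_{6t}(x,x)^{1/2}$. $\square$

**4.3. Error Bound.** We first treat a single piece.

**Lemma 4.4.** *Let $\nu$ be log-concave and compactly supported, with covariance $A$. For every integer $k\ge1$ and every $N\ge e^{Ck}$,*

$$d_N(\nu)^2\lesssim\min\{\tau_k(A)/k,\ s_k(A)\}.$$

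*Proof.* We first show that

$$d_N(\nu)^2\lesssim\big(\|A\|+\tau_k(A)\big)/k\qquad\text{for }N\ge e^{Ck}.\tag{4.2}$$

Convolve $\nu$ with a Gaussian of covariance $\delta I$, multiply by $e^{-\delta|x|^2}$, and normalize. The result is regular and tends to $\nu$ in $W_2$ as $\delta\to0$. By (2.6), it suffices to prove (4.2) for regular $\nu$.

Let $t=\|A\|+2C_3\tau_k(A)$, and let $w$ be as in Lemma 4.3. Drive the diffusions from all starting points by the same Brownian motion. Since $\|J_t\|\le1$, the function $w$ is 1-Lipschitz. Applying (2.1) to the coordinates of $x\mapsto X_t^x$, and then Lemma 4.2, gives

$$\int w^2d\nu\le\iint\mathbb E|X_t^x-X_t^{x'}|^2\,d\nu(x)\,d\nu(x')\lesssim k\|A\|\le kt.$$

Put $U=(w-\int w\,d\nu)^2/t$. Lemma 4.3 then yields $p_{6t}(x,x)\le e^{Ck+U(x)}$.

Consider the form sum $\mathcal H=-6t\Delta_\nu+U$. The Golden–Thompson inequality [16, chap. 8] gives

$$\operatorname{Tr}e^{-\mathcal H}\le\operatorname{Tr}\big(e^{-U/2}P_{6t}e^{-U/2}\big)=\int p_{6t}(x,x)e^{-U(x)}d\nu\le e^{Ck}.$$

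Thus the eigenfunctions of $\mathcal H$ with eigenvalue at most $k$ span a space of dimension at most $e^{(C+1)k}$. For a centered 1-Lipschitz function $f$, the squared distance to this space is at most

$$\frac{\langle f,\mathcal Hf\rangle}k\le\frac{6t+\|U\|_{L^2}\|f\|_{L^4}^2}k\lesssim\frac{t+\|A\|^2/t}k\lesssim\frac tk.$$

Adding the constants to the space proves (4.2).

Now apply Lemma 3.1(c) with $u=k$. It gives at most $2^k$ pieces with $\mathbb E\|A'\|\lesssim s_k(A)\le\tau_k(A)$. Lemma 3.1(a), applied with each $u=2^jk$, gives $\mathbb E\tau_k(A')\lesssim\tau_k(A)$. The first bound follows from (4.2) and (2.6). The second follows from (2.6) and $d_1(\nu')^2\lesssim\|A'\|$. $\square$

Next we put a grid on the longest directions. Write $T_k=\sum_{i>k}\sigma_i^2/i$.

**Theorem 4.5.** *Let $1\le k\le r$, $t>0$, and $N\ge e^{Ck}\prod_{i\le k}\max(1,\sigma_i/\sqrt t)$. Then*

$$d_N(\mu)^2\lesssim\min\Big\{\frac{t+\sigma_{k+1}^2+T_k}k,\ t+\sigma_{k+1}^2\Big\}.$$

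*Proof.* Write a point drawn from $\mu$ as $(x,\Theta y)$, where $x\in\mathbb R^k$ and $\Theta=\operatorname{diag}(\sigma_{k+1},\dots,\sigma_r)$. Cut the $i$th coordinate of $x$ into $\lceil\sigma_i/\sqrt t\rceil$ intervals as in (3.2). Lemma 3.2 applies after rescaling $x$, and $R_Q=\max(1,C_2^{-k}D_Q)$ satisfies $\mathbb ER_Q\le2$.

Within a box $Q$, let $E_0$ be the span of the leading $k$ eigenvectors of $Y_Q$. Then $\|(Y_Q)_{E_0^\perp}\|\le D_Q^{1/k}\lesssim R_Q$. Use (3.2) to cut the $i$th eigencoordinate of $y$ in $E_0$ into $2^{j_i}$ intervals, where

$$j_i=\big\lceil\tfrac12\log_2\max(1,\lambda_i(Y_Q)/R_Q)\big\rceil.$$

This takes $\sum j_i\lesssim k$ half-space splits, because

$$\prod_{i\le k}\max(1,\lambda_i(Y_Q)/R_Q)\le\max(1,D_Q/R_Q)\le C_2^k.$$

The resulting covariance $Y'$ of $y$ satisfies $\mathbb E[\operatorname{Tr}Y'_{E_0}\mid Q]\lesssim kR_Q$. Lemma 3.1(a), applied to the law of $y$ given $Q$, gives $\mathbb E[s_k(Y')\mid Q]\lesssim R_Q$.

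We now have at most $e^{Ck}\prod_{i\le k}\max(1,\sigma_i/\sqrt t)$ log-concave pieces. Their covariances $A'$, with $x$-blocks $A'_x$, satisfy

$$A'\preceq2(A'_x\oplus\Theta Y'\Theta),\qquad\mathbb E\operatorname{Tr}A'_x\lesssim kt,\qquad\mathbb Es_k(Y')\lesssim1.$$

By the min-max principle, $s_k(\Theta Y'\Theta)\le\sigma_{k+1}^2s_k(Y')$, and for $i>k$,

$$\lambda_i(\Theta Y'\Theta)\le\sigma_i^2\lambda_{k+1}(Y')\le\sigma_i^2s_k(Y').$$

Hence $\mathbb Es_k(A')\lesssim t+\sigma_{k+1}^2$, and (3.1) gives $\mathbb E\tau_k(A')\lesssim t+\sigma_{k+1}^2+T_k$. Apply Lemma 4.4 to each piece and use (2.6). $\square$

## 5. Effective Dimension

We now choose $k$ and $t$ to match the count (1.1). Given $0<\epsilon\le\sigma_1$, let $k$ be the largest positive integer for which some $u\in\{k,\dots,r\}$ satisfies

$$\sigma_u\ge\epsilon\quad\text{and}\quad\sigma_u^2\log(eu/k)\ge k\epsilon^2.\tag{5.1}$$

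The pair $k=u=1$ qualifies, so $k$ exists. Set

$$t=k\epsilon^2,\qquad\Omega=\prod_{i\le k}\max(1,\sigma_i/\sqrt t).$$

Since $k+1$ does not qualify, every $i>k$ satisfies

$$\sigma_i<\epsilon\quad\text{or}\quad\sigma_i^2\log\frac{ei}{k+1}\le2t.\tag{5.2}$$

In particular $\sigma_{k+1}^2\le2t$. The value of $k$ is explained either by $k$ long directions or by many shorter ones.

**Lemma 5.1.** *For each integer $K\ge2$ there is $M=M(K)\ge1$ such that one of the following holds.*

*(A) $\sigma_k\ge\sqrt t/M$.*

*(B) There are integers $b\ge K$ and $d\ge1$ with $k+bd\le r$, $\ d\log b\ge Kk$, and $\sqrt d\le M\sigma_{k+bd}/\epsilon$.*

*Proof.* Take $u$ from (5.1). If $u\le(K+2)^2k$, then (A) holds. Otherwise put $b=\lfloor\sqrt{u/k}\rfloor\ge K+2$ and $d=\lceil Kk/\log b\rceil\le Kk$. Then $k+bd\le kb^2\le u$. Since $\log(eu/k)\le4\log b$, (5.1) gives $d\le(1+4K)\sigma_u^2/\epsilon^2$. $\square$

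**Lemma 5.2.** *We have $\Lambda(\epsilon)\le\Omega e^{Ck}$. For each $K$ there is $c_K>0$, depending only on $K$, such that $\Lambda(c_K\epsilon)\ge\Omega e^{Kk}$.*

*Proof.* A point counted by $\Lambda(\epsilon)$ has $z_i=0$ whenever $\sigma_i<\epsilon$. With $\vartheta(s)=\sum_{l\in\mathbb Z}e^{-sl^2}$, it follows that

$$\Lambda(\epsilon)\le e^{4k}\prod_{\sigma_i\ge\epsilon}\vartheta(4t/\sigma_i^2).$$

Since $\vartheta(s)\le1+\sqrt{\pi/s}$, the factors with $i\le k$ contribute at most $2^k\Omega$. For $s\ge2$ we have $\log\vartheta(s)\le3e^{-s}$. By (5.2), the logarithms of the other factors sum to at most $3\sum_{i>k}((k+1)/i)^2\lesssim k$.

For the lower bound, use Lemma 5.1. In case (A), count the points supported on the first $k$ coordinates with $|z_i|\le Me^K\sigma_i/\sqrt t$. In case (B), allow $|z_i|\le\sigma_i/\sqrt t$ for $i\le k$, and put a single entry equal to one in each of the next $d$ blocks of $b$ coordinates. Either way there are at least $\Omega e^{Kk}$ points, and each has $\sum z_i^2/\sigma_i^2\le M^2e^{2K}/\epsilon^2$. $\square$

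## 6. Hard Integrands

The classical lower bound uses disjoint bumps with random signs [1], and this handles case (A). In case (B) we replace each sign by a random function of the shorter directions, built from a random quadratic form. Squared kernels were used for deterministic quadrature bounds in [9], and the way we handle adaptive matrix-vector products follows [15].

**6.1. Features.** For $z\in\mathbb R^b$, let $G(z)=b^{-1/2}(\cos z_i,\sin z_i)_{i\le b}$. For $y=(y_1,\dots,y_d)\in(\mathbb R^b)^d$, let

$$F(y)=G(y_1)\otimes\dots\otimes G(y_d).$$

This is a unit vector in dimension $R=(2b)^d$.

**Lemma 6.1.** *For each $C_0$ there are $\beta\in(0,1)$ and $b_0$ with the following property. If $b\ge b_0$ and $\nu$ is a probability measure on $\mathbb R^{bd}$ with ${\rm KL}(\nu\|\mathcal N)\le C_0bd$, then there is an orthogonal projection $\Pi$ such that $\Phi=\Pi F$ satisfies*

$$\int|\Phi|^2d\nu\ge\beta,\qquad\iint\langle\Phi(y),\Phi(y')\rangle^2\,d\nu\,d\nu\le R^{-2\beta}.$$

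*Proof.* First let $\eta$ be a law on $\mathbb R^b$ with ${\rm KL}(\eta\|\mathcal N)\le2C_0b$. Let $0<\delta<1$, let $P$ be a projection of rank at most $\delta b$, and set $\mathcal A=\{|(I-P)G|^2\le2\delta\}$.

On $\mathcal A$, the vector $G$ lies within $3\sqrt\delta$ of one of at most $(3/\sqrt\delta)^{\delta b}$ fixed points $v$. A Gaussian angle has bounded density on the circle, so

$$\mathcal N(|G-v|^2\le9\delta)\le e^{9b}\int e^{-b|G-v|^2/\delta}d\mathcal N\le(C\sqrt\delta)^b.$$

Thus $\mathcal N(\mathcal A)\le(C\sqrt\delta)^b$. Fixing $\delta$ small in terms of $C_0$, we obtain

$$\eta(\mathcal A)\le\frac{{\rm KL}(\eta\|\mathcal N)+\log2}{\log(1/\mathcal N(\mathcal A))}\le\frac12.$$

Hence the eigenvalues of $\int GG^\top d\eta$ beyond the first $\lfloor\delta b\rfloor$ sum to at least $\delta$. Each of them is at most $1/(\delta b)$. The von Neumann entropy $\operatorname{Ent}\rho=-\operatorname{Tr}\rho\log\rho$ of this matrix is therefore at least $\delta\log(\delta b)$.

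Concavity of conditional von Neumann entropy [14] gives, for random positive semidefinite matrices $\rho_1,\rho_2$ of trace one,

$$\operatorname{Ent}\mathbb E(\rho_1\otimes\rho_2)\ge\operatorname{Ent}\mathbb E\rho_1+\mathbb E\operatorname{Ent}\rho_2.$$

Applying this repeatedly to $\rho=\int FF^\top d\nu$ yields

$$\operatorname{Ent}\rho\ge\sum_j\mathbb E\operatorname{Ent}\mathbb E\big[G(y_j)G(y_j)^\top\mid y_1,\dots,y_{j-1}\big].$$

Choose $j$ uniformly at random. By the chain rule for relative entropy and Markov's inequality, the conditional law of $y_j$ meets our assumption on $\eta$ with probability at least $1/2$. So, for $\beta=\delta/16$ and large $b$,

$$\operatorname{Ent}\rho\ge\tfrac12d\delta\log(\delta b)\ge4\beta\log R.$$

Let $\Pi$ project onto the eigenvectors of $\rho$ with eigenvalue at most $R^{-2\beta}$, and put $q=\operatorname{Tr}\rho\Pi$. Then $\operatorname{Ent}\rho\le2\beta\log R+q\log R+1$, so $q\ge\beta$ for large $b$. The two integrals in the statement equal $q$ and $\operatorname{Tr}((\rho\Pi)^2)\le R^{-2\beta}$. $\square$

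**6.2. A Random Integrand.** The next lemma hides a small shift of the mean.

**Lemma 6.2.** *In the setting of Lemma 6.1, with $b_0$ large enough, let $1\le l\le R^\beta$. There is a random function $g:\mathbb R^{bd}\to[-1,1]$ with Lipschitz constant at most $C\sqrt d$ and the following property. Every estimate of $\int g\,d\nu$ from fewer than $l$ adaptive values of $g$ has error at least $\beta/(40\sqrt l)$ with probability at least $1/3$.*

*Proof.* Let $\Gamma$ be a centered symmetric Gaussian matrix such that $\operatorname{Tr}\Gamma M$ has variance $\|M\|_F^2$ for symmetric $M$. Independently, let $a=\pm a_0$ with equal probabilities, where $a_0=1/(10\sqrt l)$. Define

$$\varphi=\Phi^\top(\Gamma+aI)\Phi,\qquad g_0=\chi\Big(\frac{|\nabla\varphi|}{10\sqrt d}\Big)\sin\varphi,\qquad\chi(s)=\min\{1,(2-s)_+\}.$$

*Lipschitz constant.* Let primes denote derivatives along a unit vector $\theta=(\theta_1,\dots,\theta_d)$, and write $G_j=G(y_j)$. Then

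$$G_j'\perp G_j,\qquad|G_j'|=|\theta_j|/\sqrt b,\qquad|G_j''|\le|\theta_j|^2/\sqrt b.$$

Terms of the product rule that carry first derivatives in different sets of factors are orthogonal. Hence $|F'|=1/\sqrt b$ and $|F''|\le3/\sqrt b$.

The matrices $\sqrt b\,(\Phi\Phi^\top)''$, indexed by $y$ and $\theta$, therefore have Frobenius norm at most 8. They are values of a fixed polynomial in the $3d$ vectors $G_j$, $\sqrt b\,G_j'$, $\sqrt b\,G_j''$. These vectors lie in the unit ball of $\mathbb R^{2b}$, where the polynomial is $Cd^3$-Lipschitz. So the logarithm of the covering number of this family at scale $s$ is at most $6bd\log(Cd^3/s)$. Dudley's entropy bound for Gaussian processes gives

$$\mathbb E\sup_y\|\nabla^2\varphi(y)\|\lesssim\sqrt{d\log2d}\lesssim d,$$

where the term $a|\Phi|^2$ contributes only a constant.

Thus $\sup\|\nabla^2\varphi\|\le Cd$ with probability at least $0.99$. On this event $g_0$ is $C\sqrt d$-Lipschitz. Set $g=g_0$ there and $g=0$ otherwise.

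*The integral.* Condition on $a$. Since $\mathbb E\sin\varphi=e^{-|\Phi|^4/2}\sin(a|\Phi|^2)$, we have

$$\operatorname{sign}(a)\,\mathbb E\int\sin\varphi\,d\nu\ge\beta a_0/2.$$

For jointly Gaussian variables, $|\operatorname{Cov}(\sin\xi,\sin\xi')|\le|\operatorname{Cov}(\xi,\xi')|$. Lemma 6.1 therefore bounds the variance of $\int\sin\varphi\,d\nu$ by $R^{-2\beta}$.

At a fixed point, $\nabla\varphi$ is Gaussian with covariance at most $4I/b$ and mean of norm at most one. A chi-squared tail bound gives $\mathbb P(|\nabla\varphi|>10\sqrt d)\le e^{-4bd}\le R^{-4}$. Hence $\mathbb E\int|g_0-\sin\varphi|\,d\nu\le R^{-4}$.

Now $a_0\ge R^{-\beta/2}/10$. For large $b_0$, Chebyshev's and Markov's inequalities show that, with probability at least $0.98$,

$$\operatorname{sign}(a)\int g_0\,d\nu\ge\beta a_0/4.\tag{6.1}$$

*The samples.* The vector $(\Gamma+aI)\Phi(y)$ determines $\varphi(y)$ and $\nabla\varphi(y)$, and hence $g_0(y)$. We may therefore grant the algorithm $l$ adaptive products $(\Gamma+aI)v$. By Gram–Schmidt, we may take the vectors $v$ to be orthonormal.

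Given the earlier products, the compression of $\Gamma$ to the complement of the earlier vectors is again a Gaussian matrix of the same kind. Each new product thus reveals a normal variable with mean $a$ and variance one, along with independent variables whose law does not involve $a$. The relative entropy between the observations under $a_0$ and $-a_0$ is at most $2la_0^2=1/50$.

By Pinsker's inequality, any guess of the sign of $a$ fails with probability at least $0.45$. Take the sign of the estimate as the guess. With probability at least $0.42$, the guess fails, (6.1) holds, and $g=g_0$. $\square$

**6.3. Lower Bound.** We now place independent random integrands on disjoint bumps.

**Theorem 6.3.** *Let $0<\epsilon\le\sigma_1$, with $k$ and $\Omega$ as in section 5. If $n\le\Omega e^{Kk}$, then $e_n^{\rm int}\ge c(K)\,\epsilon/\sqrt n$.*

*Proof.* Apply Lemma 5.1 with a parameter $K'$ that is large in terms of $K$. In case (A), put $j=k$. In case (B), let $j$ be the number of $i\le k$ with $\sigma_i>\sqrt t$. Let $x$ denote the first $j$ coordinates.

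*Bumps.* If $j=0$, use the single bump $1$. Otherwise let $\varrho=\zeta\sqrt{jt}$, where $\zeta\in(0,1]$ is chosen below, and use random ball carving [5]. That is, draw centers independently and uniformly from a large box, and let each cell be the ball of radius $\varrho$ about a center minus all earlier balls.

The ball of radius $\varrho/2j$ about $x$ lies in a single cell if the first center within $\varrho+\varrho/2j$ of $x$ is within $\varrho-\varrho/2j$ of $x$. This has probability $((2j-1)/(2j+1))^j\ge1/3$. Hence there are finitely many disjoint cells $Q$ whose bumps

$$\min\{1,\ (2j/\varrho)\operatorname{dist}(x,Q^c)\}$$

have total mass at least $1/4$, where the mass of a bump is its integral against $\mu$. Each bump is $2/(\zeta\epsilon)$-Lipschitz. By (2.2), each has mass at most $(C\zeta)^j\prod_{i\le j}(\sqrt t/\sigma_i)$.

In case (A), this is at most $(C\zeta M)^k/\Omega$. Put $l_0=1$ and take $\zeta$ small in terms of $K$. In case (B), take $\zeta=1$, so that the mass is at most $C^k/\Omega$. Put $l_0=\lfloor R^\beta\rfloor$, with $\beta$ belonging to the universal $C_0$ below, and note that $R^\beta\ge e^{\beta K'k}$. In both cases our choices make every mass at most $l_0/(200n)$.

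Add the bumps in groups to form functions $\psi_i$ with masses

$$\frac1{200n}\le w_i\le\frac{l_0}{100n},$$

discarding a remainder of mass at most $1/200$. Then $l_i=\lceil100nw_i\rceil$ satisfies $l_i\le l_0$ and $l_i\le300nw_i$.

*Random factors.* In case (A), let the $g_i$ be independent random signs. They satisfy the conclusion of Lemma 6.2 with $l=l_i=1$.

In case (B), let $y$ consist of coordinates $k+1,\dots,k+bd$, each divided by its standard deviation. Let $\nu_i$ be the law of $y$ under $\psi_i\mu/w_i$. By convexity of relative entropy and (2.2),

$$\sum_iw_i\,{\rm KL}(\nu_i\|\mathcal N)\le\tfrac{bd}2\log(2\pi e)-h(y\mid x)\lesssim j+bd\lesssim bd.$$

After discarding groups of total mass at most $1/32$, we have ${\rm KL}(\nu_i\|\mathcal N)\le C_0bd$ with $C_0$ universal. Take independent functions $g_i$ from Lemma 6.2 with $\nu=\nu_i$ and $l=l_i$. In the original coordinates they are $CM/\epsilon$-Lipschitz.

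In either case, for a small $c'$ depending only on $K$, the function

$$f=c'\epsilon\sum_i\psi_ig_i$$

is 1-Lipschitz. Its integral is $c'\epsilon\sum w_iI_i$, where $I_i=g_i$ in case (A) and $I_i=\int g_i\,d\nu_i$ in case (B).

*The error.* It suffices to bound the mean square error of a deterministic algorithm on this random $f$. Each sample involves at most one $g_i$, so the $g_i$ remain independent given the observations $\mathcal O$. The mean square error is therefore at least

$$(c'\epsilon)^2\sum_iw_i^2\,\mathbb E\operatorname{Var}(I_i\mid\mathcal O).$$

Let $n_i$ be the expected number of samples involving $g_i$. Since $\sum n_i\le n$, the groups with $n_i>16nw_i$ have total mass at most $1/16$. The other groups have total mass at least $1/8$, and each receives $l_i$ or more samples with probability at most $0.16$.

For such a group, fix the other factors and regard $\mathbb E[I_i\mid\mathcal O]$ as an estimate of $I_i$, abandoning the computation if it requests an $l_i$th sample. Lemma 6.2 shows that $|I_i-\mathbb E[I_i\mid\mathcal O]|\ge c/\sqrt{l_i}$ with probability at least $1/3-0.16$. Hence $w_i^2\,\mathbb E\operatorname{Var}(I_i\mid\mathcal O)\gtrsim w_i^2/l_i\gtrsim w_i/n$. Summing over these groups proves the theorem. $\square$

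## 7. Randomized Complexity

The preceding bounds combine to give the main result.

**Theorem 7.1.** *For every convex body $\mathcal D$, every $\mathbf L\ne0$, and every $n\ge1$,*

$$a_n\lesssim e_n^{\rm app}\lesssim\gamma\,a_n,\qquad\frac{a_n}{\sqrt n}\lesssim e_n^{\rm int}\lesssim\gamma\,\frac{a_n}{\sqrt n},$$

*where*

$$\gamma=\min\Big\{\max_{i\le r}\Big(\sum_{j\ge i}\frac{\sigma_j^2}{j\,\sigma_i^2}\Big)^{1/2},\ \ \frac{\sigma_1}{\sigma_r},\ \ (\log2r)^{1/4},\ \ (\log2n)^{1/2}\Big\}.$$

*In particular, $\gamma\le\kappa\sqrt{1+1/(2\alpha)}$ if $\alpha>0$ and $\sigma_j\le\kappa(i/j)^\alpha\sigma_i$ for all $i\le j$.*

*Proof.* For the lower bounds, take $\epsilon=a_n\le\sigma_1$. By Lemma 5.2, $2n<2\Lambda(\epsilon)\le\Omega e^{Ck}$. Theorem 6.3 gives $e_{2n}^{\rm int}\gtrsim a_n/\sqrt n$. Both lower bounds follow from monotonicity in $n$ and (2.4).

For the upper bounds, fix a large universal $K$ and take $\epsilon=2a_n/c_K$. If $\epsilon>\sigma_1$, use (2.5). Otherwise Lemma 5.2 gives

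$$\Omega e^{Kk}\le\Lambda(2a_n)\le n.$$

Thus $\lfloor n/2\rfloor$ samples suffice to apply (2.4) to the space of Theorem 4.5. Since $\sigma_{k+1}^2\le2t$ and $t=k\epsilon^2$, we obtain

$$(e_n^{\rm app})^2+n\,(e_n^{\rm int})^2\lesssim\epsilon^2\min\{k,\ 1+T_k/t\}.\tag{7.1}$$

It remains to compare this with each term in the definition of $\gamma$.

If $\gamma_1\ge1$ denotes the first term, then $T_k\le\gamma_1^2\sigma_{k+1}^2\le2\gamma_1^2t$.

For the second term, if $\epsilon>\sigma_r$ we use (2.5). If $\epsilon\le\sigma_r$ and $k<r$, then (5.2) with $i=r$ gives

$$T_k\le\sigma_1^2\log\frac{er}{k+1}\le2(\sigma_1/\sigma_r)^2\,t.$$

If $k=r$, then $T_k=0$.

For the third term, (5.2) gives

$$\frac{T_k}t\le\frac{\log(er)}k+\sum_{i=k+1}^r\frac2{i\log(ei/(k+1))}\lesssim\frac{\log2r}k+\log\log4r.$$

The minimum in (7.1) is therefore at most $C\sqrt{\log2r}$.

For the fourth term, note that $k\le\log n$. $\square$

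## 8. Discussion

For randomized algorithms, the lattice count $\Lambda(\epsilon)$ takes over the role of the covering number in [10]. Up to the factor $\gamma$, the shape of the domain and its orientation relative to the Lipschitz matrix matter only through the singular values of $\mathbf L\Sigma^{1/2}$. Up to the same factor, the best way to integrate is to approximate and then apply Monte Carlo to the residual. The upper bounds rest on the recent inequality (2.1), whereas the lower bounds need only (2.2).

We have not shown that $\gamma$ can be replaced by a universal constant for every sequence of singular values. The loss comes from Lemma 4.2, which treats the scales of the spectrum one after another. We expect $a_n$ to be the correct order in all cases. Our results also count function values only, and we do not claim that the approximation spaces of section 4 can be computed efficiently.
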